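# Precision and Recall Learning from a Biased Annotator

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Mansour, Moran and Shao showed that a set-valued predictor with high precision and recall can be learned from one positive label per input, provided the label is drawn *uniformly* from the true set. We determine what this assumption is worth. Suppose the labels come from an unknown annotator within total variation distance $\gamma$ of uniform, and recall is measured on the annotator's labels. The realizable sample complexity of precision loss $\epsilon_p$ and recall loss $\epsilon_r$ is then

$$\Theta\left(\frac{\log|\mathcal H|}{\epsilon_r\,\log\left(1+\frac{\epsilon_p}{\epsilon_r+\gamma}\right)}\right).$$

Both losses can therefore be driven to zero for any annotator, although every proper learner can be forced to lose $\Omega(\gamma)$. For arbitrary annotators we also find the leading constant: the threshold is $\ln|\mathcal H|/(2\epsilon_p\epsilon_r)$ for small losses. In the agnostic setting, if some hypothesis has both losses at most $\lambda$, the best achievable loss is $\Theta(\min\{1,\lambda/(1-\gamma)+\sqrt{\gamma\lambda}\})$. Hence any positive bias rules out a multiplicative guarantee.

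## 1 Introduction

A system that outputs a set of tags, recommendations or answers is judged on two counts. Its items should be correct (*precision*), and it should not leave out the items people want (*recall*). The training data usually contain only positive examples. Cohen, Mansour, Moran and Shao [CMMS24] model this by revealing, for each input, one uniformly random member of its true set. They prove that $O(\log|\mathcal H|/\epsilon)$ examples make both losses at most $\epsilon$ when the target lies in a finite class $\mathcal H$.

Their control of precision rests on uniformity. Under uniform sampling, a large group of items that is rarely observed must be mostly wrong. Real annotators have favorites and blind spots. A rarely observed item may be incorrect, or it may be correct and unpopular, and positive examples cannot tell which.

This suggests that precision can be learned only up to the annotator's bias. We show that it can be learned to any accuracy. The learner lets the hypotheses veto labels, and gives more voting weight to those that consider its output imprecise. It never finds out which hypothesis is right.

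**Our Contributions**

- **Realizable Setting:** We determine the sample complexity, up to a universal constant, jointly in both losses and the bias. For equal losses it is $\Theta\big((1/\epsilon+\gamma/\epsilon^2)\log|\mathcal H|\big)$. When $\epsilon_r\ll\epsilon_p$, our bound improves on that of [CMMS24] even for uniform labels. We also obtain the leading constant for arbitrary annotators, and the rate $\Theta(d\log(1/\epsilon)/\epsilon^2)$ for VC dimension $d$ at any fixed positive bias.
- **Agnostic Setting:** We determine the best achievable loss, up to a universal constant, for every $\gamma\in[0,1]$.
- **Semi-Realizable Setting:** Suppose some hypothesis has perfect precision and recall loss $r$, and the annotator is arbitrary. Then the achievable pairs of losses below $1/2$ are exactly those with $2p'r'\ge r$.

**Related Work** Joshi et al. [JLB+25] learn to output *one* correct label from an arbitrary annotator with $O(\log|\mathcal H|/\epsilon)$ examples, and show that maximum likelihood fails. We take from them the idea of raising the weight of hypotheses that reject the learner's prediction, which they relate to Syed and Schapire [SS07]. The last stage of our Algorithm 2 follows their argument for pass@$k$ (see also [CM26]). Dimensions for this problem are studied in [PMB26, HMP+26]. These works do not require the output to cover the annotator's labels, and that requirement is the source of our rates. An online model with precision feedback is studied in [CMMS26].

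Positive-only learning goes back to Natarajan [Nat87]. Lee, Mehrotra and Zampetakis [LMZ25] show that $\tilde O(d/\epsilon^2)$ positives suffice when the data distribution is smooth with respect to a reference distribution. Goldwasser et al. [GKKM20] found a quadratic sample cost and a square-root agnostic loss for selective classification under distribution shift. These two papers are the closest precedents for our rates at constant bias. Both measure errors under a distribution that is fixed in advance, whereas precision is measured under the uniform distribution on the learner's own output. To our knowledge, the interpolation in $\gamma$ and the exact constants are new. Our lower bound also shows that the $\tilde O(d/\epsilon^2)$ bound of [LMZ25] is tight and that a logarithmic factor in it is necessary.

## 2 Model

The input space $\mathcal X$ and label space $\mathcal Y$ are countable. A hypothesis maps inputs to finite sets of labels, and the target $T$ has nonempty values. An example is a pair $(x,v)$ with $x\sim\mathcal D$ and $v\sim\pi_x$. The *annotator* $\pi_x$ is an unknown distribution on $T(x)$, and its bias at $x$ is

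$$\gamma(x)=\mathrm{TV}\big(\pi_x,\mathrm{Unif}(T(x))\big).$$

The *average bias* is $\mathbb E\,\gamma(x)$ and the *pointwise bias* is $\sup_x\gamma(x)$. A bound of $\gamma=1$ allows every annotator.

Write $\mathrm{out}(A,B)=|A\setminus B|/|A|$, with $\mathrm{out}(\emptyset,B)=0$. The losses are

$$\ell^{\rm prec}(g)=\mathbb E_x\,\mathrm{out}(g(x),T(x)),\qquad \ell^{\rm rec}(g)=\mathbb P_{x,v}\big(v\notin g(x)\big).$$

For $\gamma=0$ these are the losses of [CMMS24]. In general, $\ell^{\rm rec}$ is the recall loss that a held-out sample measures. It differs from the *counting* recall loss $\mathbb E\,\mathrm{out}(T(x),g(x))$ by at most the average bias. The learner may output a randomized hypothesis, whose losses are averaged over its randomness.

**Realizable Objective** Here $T\in\mathcal H$. Let $m^*(N,\epsilon_p,\epsilon_r,\gamma)$ be the least sample size with the following property. Every class of at most $N$ hypotheses has a learner that reaches losses at most $(\epsilon_p,\epsilon_r)$ with probability at least $2/3$, whenever the average bias is at most $\gamma$.

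**Pareto-Loss Objective** Following [CMMS24], we write $(p,r)\Rightarrow_\gamma(p',r')$ if every finite class has a learner with the following guarantee. If the pointwise bias is at most $\gamma$ and some $h^*\in\mathcal H$ has losses at most $(p,r)$, then with probability at least $1-\delta$ the output has losses at most $(p'+\epsilon,r'+\epsilon)$. The parameters $p,r,p',r',\gamma$ are known constants. The sample size must be bounded by one polynomial in $\log|\mathcal H|$, $1/\epsilon$ and $1/\delta$.

> **How does $m^*$ depend on the bias? Which pairs satisfy $(p,r)\Rightarrow_\gamma(p',r')$?**

**Example 1.** Take one input and disjoint sets $A,B_1,B_2$. Let $h_i=A\cup B_i$, with $|B_i|=\gamma|h_i|$. An annotator that is uniform on $A$ has bias $\gamma$ under either target, and the data do not distinguish the targets.

Every proper learner, including the algorithms of [CMMS24], has expected precision loss at least $\gamma/2$ under one of them. The improper output $A$ has both losses zero.

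The example also explains our definition of recall. A set containing a fraction $f$ of $B_1$ has counting recall loss at least $(1-f)\gamma$ under $h_1$, and precision loss at least $f\gamma/2$ under $h_2$. So no learner can make both of these $o(\gamma)$.

Intersecting all consistent hypotheses solves this example but is too slow in general. If $\mathcal H$ consists of the complements of singletons, the intersection contains only the observed labels, and $\Omega(|\mathcal H|)$ examples are needed.

## 3 Main Results

**The Realizable Setting** For $\epsilon_p,\epsilon_r\in(0,1)$ and $\gamma\in[0,1]$, put

$$\Lambda=\frac{\epsilon_p}{\epsilon_r+\gamma},\qquad I=\epsilon_r\ln(1+\Lambda).$$

**Theorem 1.**

*(a) Let $\mathcal H$ be finite, let $\delta\le1/2$, and let the average bias be at most $\gamma$. Then*

$$O\left(\frac{\ln(|\mathcal H|/\delta)}{I}+\frac{\ln(1/\delta)}{\epsilon_r}\right)$$

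*examples suffice to reach losses at most $(\epsilon_p,\epsilon_r)$ with probability at least $1-\delta$.*

*(b) If $\epsilon_p,\epsilon_r\le1/16$ and $N\ge(\epsilon_p\epsilon_r)^{-14}$, then $m^*(N,\epsilon_p,\epsilon_r,\gamma)=\Omega(\ln N/I)$. This holds even when $\mathcal D$ is known and the pointwise bias is at most $\gamma$.*

For equal losses $\epsilon$, bias up to $\epsilon$ is free, and larger bias multiplies the sample size by $\gamma/\epsilon$. The algorithm that achieves this does not need to know $\gamma$. For arbitrary annotators we can identify the constant.

**Theorem 2.** *Fix $\epsilon_p,\epsilon_r\in(0,1/2)$. As $N\to\infty$,*

$$1-2\epsilon_p-o(1)\ \le\ \frac{m^*(N,\epsilon_p,\epsilon_r,1)}{\ln N/(2\epsilon_p\epsilon_r)}\ \le\ \big(1+2\epsilon_r^{1/3}\big)^3+o(1).$$

The method extends to infinite classes, with hypotheses viewed as subsets of $\mathcal X\times\mathcal Y$.

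**Theorem 3.** *Let $\mathcal H\ni T$ be countable with VC dimension at most $d$, let the average bias be at most $\gamma$, and let $\epsilon\le1/2$. Then $O\big(d\log(1/\epsilon)(1/\epsilon+\gamma/\epsilon^2)\big)$ examples make both losses at most $\epsilon$ with probability at least $2/3$. For fixed $\gamma>0$, all $d\ge14$ and all small $\epsilon$, some such class requires $\Omega(d\log(1/\epsilon)/\epsilon^2)$ examples.*

In the smoothed model of [LMZ25], the learner sees positive examples from an unknown distribution $\mathcal D^\star$. It can also sample a reference distribution, and it must reach classification error $\epsilon$ under $\mathcal D^\star$.

**Corollary 4.** *For $d\ge14$ and $\epsilon\le1/8$, some class of VC dimension at most $d$ requires $\Omega(d\log(1/\epsilon)/\epsilon^2)$ positive examples in that model, for success probability $2/3$. This holds even when the reference distribution is known and $\mathcal D^\star$ has density at most $2$ with respect to it.*

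**The Agnostic Setting** For uniform labels, [CMMS24] give a constant-factor guarantee. The next theorem shows that this does not survive any positive bias.

**Theorem 5.** *For $\lambda\in(0,1]$ and $\gamma\in[0,1]$, with $\lambda/0=\infty$,*

$$\inf\{\ell:(\lambda,\lambda)\Rightarrow_\gamma(\ell,\ell)\}=\Theta\left(\min\left\{1,\ \frac{\lambda}{1-\gamma}+\sqrt{\gamma\lambda}\right\}\right).$$

**The Semi-Realizable Setting** At $\gamma=1$, an arbitrarily small precision loss of the best hypothesis can force a constant loss on the learner. If its precision is perfect, learning remains possible and the frontier is a hyperbola.

**Theorem 6.** *Let $r\in[0,1]$ and $p',r'\in(0,1/2)$. Then $(0,r)\Rightarrow_1(p',r')$ if and only if $2p'r'\ge r$.*

## 4 Proof Overview

**Precision Through Vetoes** We first discard hypotheses whose recall loss exceeds some $\rho$, and put weights on the rest. A label is output if the hypotheses that reject it have total weight at most $\theta$. By Markov's inequality the recall loss is at most $\rho/\theta$, whatever the weights are. The weighted average hypothesis considers at most a $\theta$ fraction of the output wrong. Raising the weights of dissatisfied hypotheses extends this bound to each hypothesis, including the unknown target. This gives $\epsilon_p\epsilon_r\approx\rho$.

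**Where the Bias Enters** The veto weight of an annotated label has mean at most $\rho$. Only veto weights up to $\theta$ affect precision. Passing from the annotator to the uniform distribution therefore costs $\gamma\theta$, rather than $\gamma$.

**The Hardness of Rarely Shown Labels** In the hard instance, the annotator visits a risky group of labels with probability about $\epsilon_r$. The bias allows the correct risky labels to form a fraction $\epsilon_r+\gamma$ of the true set. If the group has about $\Lambda$ wrong labels per correct one, then including it costs $\epsilon_p$ and omitting it costs $\epsilon_r$. Each visit reveals about $\ln(1+\Lambda)$ nats, so an example reveals about $I$. A linear code forces the learner to identify the target almost completely before it can do better than guess.

## 5 Algorithms and Proofs

**Notations** Let $V$ be a finite set of hypotheses, $w$ a distribution on $V$, and $\theta\in[0,1)$. Define

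$$q_w(x,y)=w\{h:y\notin h(x)\},\qquad g_{w,\theta}(x)=\{y:q_w(x,y)\le\theta\}.$$

If every member of $V$ has recall loss at most $\rho$, then

$$\mathbb E\,q_w(x,v)\le\rho\quad\text{and, for }\theta>0,\quad\ell^{\rm rec}(g_{w,\theta})\le\rho/\theta.\tag{1}$$

Put $L=\ln(4|\mathcal H|/\delta)$. By a union bound, with probability at least $1-\delta/4$, every hypothesis consistent with $m$ examples has recall loss at most $L/m$.

### 5.1 The Veto Method

> **Reweighting.** The inputs are $V$, a payoff $f(w,h,x,v)\in[0,1]$, a rate $\eta\in(0,1]$, and $n$ fresh examples. Let $w_1$ be uniform on $V$, and set
> $$w_{t+1}(h)\propto w_t(h)\big(1+\eta f(w_t,h,x_t,v_t)\big).$$

**Lemma 1.** *Fix $h^*\in V$. Let $A_t=\mathbb E_{x,v}f(w_t,h^*,x,v)$ and $B_t=\mathbb E_{h\sim w_t}\mathbb E_{x,v}f(w_t,h,x,v)$, and let bars denote averages over $t\le n$. With probability at least $1-\delta$,*

$$\bar A\le(1+\eta)\left(\bar B+\frac{\ln(|V|/\delta)}{\eta n}\right).$$

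*The inequality also holds in expectation, with $\ln|V|$ in place of $\ln(|V|/\delta)$.*

**Proof.** Let $a_t$ be the realized payoff of $h^*$, and let $b_t$ be the $w_t$-average of the realized payoffs. Then

$$\frac{w_t(h^*)}{w_{t+1}(h^*)}=\frac{1+\eta b_t}{1+\eta a_t}\le1+\eta b_t-\frac{\eta a_t}{1+\eta}.$$

Given the past, this ratio has mean at most $e^{-S_t}$, where $S_t=\eta A_t/(1+\eta)-\eta B_t$. Hence

$$\mathbb E\left[e^{\sum_tS_t}\,\frac{w_1(h^*)}{w_{n+1}(h^*)}\right]\le1.$$

The last ratio is at least $1/|V|$, so $\mathbb E\,e^{\sum_tS_t}\le|V|$. Apply Markov's inequality for the first claim and Jensen's for the second. ∎

For $V\subseteq\mathcal H$, $n\ge L$ and $\eta=\sqrt{L/n}$, the lemma gives, with probability at least $1-\delta/4$,

$$\bar A\le\bar B+3\sqrt{L/n}.\tag{2}$$

**Lemma 2.** *Fix $x$, and let $G=g_{w,\theta}(x)$ and $b=\mathbb E_{h\sim w}\mathrm{out}(G,h(x))$. Then $b\le\theta$, and*

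$$b\le\theta\,\mathrm{out}(G,T(x))+\mathbb E_{v\sim\pi_x}q_w(x,v)+\theta\gamma(x).$$

**Proof.** Assume $G\ne\emptyset$, and suppress $x$ and $w$. Exchanging the two averages gives $b=\frac1{|G|}\sum_{y\in G}q(y)\le\theta$.

The labels of $G\setminus T$ contribute at most $\theta\,\mathrm{out}(G,T)$. The labels of $G\cap T$, if there are any, contribute at most the average of $\min(q,\theta)$ over $G\cap T$. This function takes its largest possible value $\theta$ on $T\setminus G$, so its average over $T$ is at least as large. Since it takes values in $[0,\theta]$, replacing $\mathrm{Unif}(T)$ by $\pi_x$ changes its mean by at most $\theta\gamma(x)$. ∎

> **Algorithm 1.** The inputs are $V$ and $\theta\in(0,1/4]$. Run Reweighting with $\eta=1$ and payoff $\mathrm{out}(g_{w,\theta}(x),h(x))$. Output $g=g_{w_t,\theta}$ for a uniformly random $t\le n$.

Suppose $V\subseteq\mathcal H$ and all its members have recall loss at most $\rho$. For any fixed $h^*\in V$, Lemmas 1 and 2 give, with probability at least $1-\delta/4$,

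$$\mathbb E\,\mathrm{out}(g(x),h^*(x))\le\tfrac12\ell^{\rm prec}(g)+2\rho+2\theta\gamma+2L/n.\tag{3}$$

### 5.2 Upper Bounds in the Realizable Case

When $\Lambda$ is large, we can afford to output labels that only a small minority of hypotheses support.

**Lemma 3.** *Fix $x$ and $K\ge2$, and let $G=g_{w,1-1/K}(x)$. Put $D(h)=\mathrm{out}(h(x),T(x))+\mathrm{out}(T(x),h(x))$ and $\bar D=\mathbb E_{h\sim w}D(h)$. Then $\mathrm{out}(G,T(x))\le6K\bar D$.*

**Proof.** We may assume $\bar D<1/(4K)$. Call $h$ *close* if $D(h)\le1/2$. The hypotheses that are not close have weight at most $1/(2K)$. So every label of $G$ belongs to close hypotheses of total weight at least $1/(2K)$.

A close $h$ satisfies $|h|\le2|T|$, and hence $|h\setminus T|\le2|T|D(h)$. Therefore $|G\setminus T|\le4K|T|\bar D$.

Every label of $T\setminus G$ has veto weight above $1/2$, so $|T\setminus G|\le2|T|\bar D\le|T|/4$. Thus $|G|\ge3|T|/4$, and the claim follows. ∎

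> **Algorithm 2.** Put $\alpha=L/m+\gamma$.
> 1. Let $V$ be the set of hypotheses consistent with $m$ examples.
> 2. Draw $m$ fresh inputs. Let $V_1$ contain each $h\in V$ such that, for every $h'\in V$, the empirical mean of $\mathrm{out}(h(x),h'(x))$ is at most $3\alpha$.
> 3. For $t=1,\dots,n$, let $w_t$ be uniform on $V_t$ and put $g_t=g_{w_t,1-1/K}$. Draw a fresh example and set $V_{t+1}=\{h\in V_t:v_t\in h(x_t)\}$.
> 4. Output $g_t$ for a uniformly random $t\le n$.

**Proof of Theorem 1(a).** *Case $\Lambda\le108^2$.* Choose $m=O(L/I)$ so that $\rho=L/m\le\epsilon_r\min\{1/4,\Lambda/8\}$. Let $V$ be the set of hypotheses consistent with $m$ examples. Run Algorithm 1 with $n=m$ and $\theta=\rho/\epsilon_r$.

By (1), the recall loss is at most $\epsilon_r$. By (3) with $h^*=T$,

$$\ell^{\rm prec}(g)\le8\rho+4\gamma\rho/\epsilon_r\le\epsilon_p.$$

*Case $\Lambda>108^2$.* Run Algorithm 2 with

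$$m=\left\lceil\frac{L}{\epsilon_r\sqrt\Lambda}\right\rceil,\qquad K=\frac{\sqrt\Lambda}{54},\qquad n=\left\lceil\frac2{\epsilon_r}\left(\frac{\ln|\mathcal H|}{\ln K}+\ln\frac4\delta\right)\right\rceil.$$

The sample size is as claimed, and $\alpha\le\sqrt\Lambda(\epsilon_r+\gamma)=\epsilon_p/\sqrt\Lambda$. Except with probability $\delta/4$, all members of $V$ have counting recall loss at most $\alpha$.

For the empirical mean $\hat\mu$ of $m$ IID variables in $[0,1]$ with mean $\mu$, the Chernoff bounds state that each of

$$\hat\mu\le2\mu+L/m,\qquad\mu\le2\hat\mu+2L/m$$

fails with probability at most $e^{-L}$. Apply the first to the pairs $(T,h')$ and the second to the pairs $(h,T)$. Except with probability $\delta/2$, we get that $T\in V_1$ and that every member of $V_1$ has precision loss at most $8\alpha$. Lemma 3 then gives $\ell^{\rm prec}(g_t)\le54K\alpha\le\epsilon_p$ for all $t$.

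Whenever $v_t\notin g_t(x_t)$, the set $V_t$ shrinks by a factor greater than $K$. The target is never removed, so the number $M$ of such rounds is at most $\ln|\mathcal H|/\ln K$. A Bernoulli variable $X$ with mean $R$ satisfies $\mathbb E e^{-X}\le e^{-R/2}$. Consequently

$$\mathbb E\exp\Big(\tfrac12\sum_t\ell^{\rm rec}(g_t)-M\Big)\le1.$$

Except with probability $\delta/4$, this gives $\sum_t\ell^{\rm rec}(g_t)\le2M+2\ln(4/\delta)\le n\epsilon_r$. ∎

**Proof of the upper bound in Theorem 3.** Let $V$ be the set of hypotheses consistent with $m\ge d$ examples, and fix $h_0\in V$. To predict at $x$, form the multiset $U$ consisting of $x$ and $m-1$ further training inputs. The functions $h\cap h_0$, for $h\in V$, have finitely many restrictions to $U$. Call the set of these restrictions $V_U$. Run Algorithm 1 on $V_U$ with $n$ inputs drawn from $\mathrm{Unif}(U)$, and evaluate its output at $x$. This uses no further data, so $n$ may be as large as we like.

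Let $\gamma_U$ be the average bias on $U$, and put

$$\rho_U=\sup_{h\in V}\frac1m\sum_{x'\in U}\pi_{x'}(\mathcal Y\setminus h(x')).$$

We use the double-sample bound [BEHW89]. The probability that some hypothesis is consistent with $m$ examples and misses at least $t$ of $m$ further examples is at most $(2em/d)^d2^{-t}$. Drawing labels for $U$ and applying Jensen's inequality, we get

$$\mathbb E\rho_U\le\rho:=\frac{d\log_2(2em/d)+2}{m}.$$

Under $\mathrm{Unif}(U)$, members of $V_U$ have recall loss at most $2\rho_U$. Every output set lies inside $h_0$, so its precision loss against $T\cap h_0$ equals its loss against $T$. By (1), Lemma 2 and the expectation form of Lemma 1, the expected losses under $\mathrm{Unif}(U)$ are at most

$$8\rho_U+4\theta\gamma_U+\frac{4\ln|V_U|}{n}\qquad\text{and}\qquad\frac{2\rho_U}{\theta}.$$

The construction is symmetric in $U$, and given $U$ the test input is uniform in $U$. So for large $n$, the expected losses under $\mathcal D$ are at most $9\rho+4\theta\gamma$ and $2\rho/\theta$.

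Take $\theta=12\rho/\epsilon$. At the stated sample size, $\theta\le1/4$ and both expectations are at most $\epsilon/6$. Markov's inequality finishes the proof. ∎

### 5.3 Lower Bounds in the Realizable Case

**Layered systems.** Fix a prime $k$. The label space is a disjoint union of layers, indexed by a subset of $\{0,\dots,k-1\}$ that contains $0$. Layer $j$ has a probability $\mu_j$. It consists of $k$ blocks $Y_{j,c}$, for $c\in\mathbb F_k$, each with $n_j$ labels.

For $u\in\mathbb F_k$, let $S_u$ contain all labels except those in the blocks $Y_{j,c}$ with $c-u\in\{1,\dots,j\}$. Thus $S_u$ omits a $j/k$ fraction of layer $j$. Let $\nu_u$ be the distribution that draws $j\sim\mu$ and then a uniform label of $S_u$ in layer $j$.

Suppose a set $G$ contains a fraction $f_j$ of layer $j$. Its losses against a uniformly random $u$ are

$$P(G)=\mathbb E_u\,\mathrm{out}(G,S_u)=\frac1{|G|}\sum_{y\in G}\frac{\mathrm{layer}(y)}k,\qquad R(G)=\mathbb E_u\,\nu_u(\mathcal Y\setminus G)=\sum_j\mu_j(1-f_j),$$

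with $P(\emptyset)=0$.

**The linear instance.** Let $\mathcal D$ be uniform on $\mathbb F_k^d$. The class consists of the hypotheses $h_z(x)=S_{\langle z,x\rangle}$ for $z\in\mathbb F_k^d$. When the target is $h_z$, the annotator is $\pi_x=\nu_{\langle z,x\rangle}$. If the $m$ observed labels lie in layers $j_1,\dots,j_m$, put

$$Z=\sum_{t=1}^m\ln\frac{k}{k-j_t}.$$

The first step of the next proof is the standard list-decoding bound for the Hadamard code (see [GRS00]).

**Lemma 4.** *Let $\psi(G,u)\in[0,C]$ satisfy $\mathbb E_u\psi(G,u)\ge1$ for every $G$, and let $\eta>0$. Call $g$ good for $z$ if $\mathbb E\,\psi(g(x),\langle z,x\rangle)\le1-\eta$. For a uniformly random target $z$, any learner and any $\zeta$,*

$$\mathbb P(\text{the output is good for }z)\le\mathbb P(Z>\zeta)+\frac{kC^2}{\eta^2}\cdot\frac{e^\zeta}{k^d}.$$

**Proof.** Fix $g$, let $W$ be the set of $z$ for which $g$ is good, and suppose $W\neq\emptyset$. Let $p_x(u)$ be the fraction of $z\in W$ with $\langle z,x\rangle=u$. Two distinct linear forms agree at a random $x$ with probability $1/k$. Hence $\mathbb E_x\sum_u(p_x(u)-1/k)^2\le1/|W|$. By Cauchy–Schwarz,

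$$\eta\le\mathbb E\sum_u\big(1/k-p_x(u)\big)\psi(g(x),u)\le\sqrt{kC^2/|W|}.$$

So $|W|\le kC^2/\eta^2$.

Now condition on the inputs, the layers $j_t$ and the learner's coins, all of which are independent of $z$. There are $\prod_tkn_{j_t}$ label sequences. Under any target, each has probability at most $\prod_t((k-j_t)n_{j_t})^{-1}$. Each leads to an output that is good for at most $kC^2/\eta^2$ targets. The conditional success probability is therefore at most $(kC^2/\eta^2)e^Z/k^d$. ∎

**Two layers.** Use layers $0$ and $j$, and write $\mu=\mu_j$ and $\kappa=j/(k-j)$. Define:

- $\psi_1(G,u)$, the fraction of $\mathcal Y\setminus S_u$ that $G$ contains;
- $\psi_2(G,u)$, the fraction of the layer-$j$ labels of $S_u$ that $G$ misses.

Then $\psi=\psi_1+\psi_2$ lies in $[0,2]$, and its mean over $u$ is $f_j+(1-f_j)=1$. Also $\mathbb EZ=m\mu\ln(1+\kappa)$.

Apply Lemma 4 with $\eta=1/2$ and $\zeta=\frac d2\ln k$. For $d\ge14$, its second term is $16k^{1-d/2}\le1/4$. Markov's inequality bounds the first term. It follows that reaching $\mathbb E\psi\le1/2$ with probability greater than $1/2$ requires

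$$m>\frac{d\ln k}{8\mu\ln(1+\kappa)}.\tag{4}$$

**Proof of Theorem 1(b).** Choose rationals $\mu\in[4\epsilon_r,5\epsilon_r]$ and $\sigma\in[\mu+\gamma/4,\mu+\gamma/2]$. Then $(\epsilon_r+\gamma)/4\le\sigma<1$.

By Bertrand's postulate, the numbers $k-1$ and $1/(k-1)$, for $k$ prime, meet every interval $[t,2t]$ with $t>0$. So we can choose $k$ and $j\in\{1,k-1\}$ with $\kappa\in[32\Lambda,64\Lambda]$. Then $k=1+\max\{\kappa,1/\kappa\}\le1/(\epsilon_p\epsilon_r)$, and therefore $d=\lfloor\log_kN\rfloor\ge14$.

Choose the block sizes so that layer $j$ makes up a $\sigma$ fraction of $S_u$. The bias is $\sigma-\mu\le\gamma$ at every input. Since $\sigma\kappa\ge8\epsilon_p$, the omitted labels form a fraction $\sigma\kappa/(1+\sigma\kappa)\ge4\epsilon_p$ of $\mathcal Y$. Hence

$$\ell^{\rm prec}\ge4\epsilon_p\,\mathbb E\psi_1,\qquad\ell^{\rm rec}\ge4\epsilon_r\,\mathbb E\psi_2.$$

A successful learner thus has $\mathbb E\psi\le1/2$. Since $\mu\ln(1+\kappa)\le320I$, the claim follows from (4). ∎

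**Proof of the lower bound in Theorem 3.** Use the same system with $\epsilon_p=\epsilon_r=\epsilon$ and the given $d$. For small $\epsilon$ we have $j=1$ and $k=\Theta(\gamma/\epsilon)$. So (4) gives $m=\Omega(\gamma d\log(\gamma/\epsilon)/\epsilon^2)$.

It remains to bound the VC dimension. Labels of layer $0$ are never omitted. A pair $(x,y)$ with $y\in Y_{1,c}$ is omitted by $h_z$ exactly when $\langle z,x\rangle=c-1$. For a shattered set, these equations have a common solution and none follows from the others. Their vectors $x$ are therefore linearly independent, so there are at most $d$ of them. ∎

**Proof of Corollary 4.** Take a prime $k\in[1/(8\epsilon),1/(4\epsilon)]$, and set $j=1$, $n_0=n_1=1$ and $\mu=1/k$. The reference distribution is uniform on $\mathcal X\times\mathcal Y$.

The distribution $\mathcal D^\star$ draws $x$ uniformly. With probability $1/k$ it takes the omitted label, and otherwise it takes a label from $\pi_x$. Given $x$, each of the $2k$ labels has probability at most $1/k$, so the density is at most $2$.

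The positive examples are those of the linear instance, and the classification error is at least $\mathbb E\psi/(2k)$. So error at most $\epsilon$ implies $\mathbb E\psi\le1/2$, and (4) gives $m>dk(k-1)\ln k/8$. ∎

### 5.4 Algorithms and Proofs in the Agnostic Case

**Proof of the upper bound in Theorem 5.** The bound $1$ is trivial, so assume $\lambda,\gamma<1$. Let $V$ contain the hypotheses with empirical recall loss at most $3\lambda/2$ on $O(L/\lambda^2)$ examples. By Hoeffding's inequality, with probability at least $1-\delta/2$, we have $h^*\in V$ and all members of $V$ have recall loss at most $\rho=2\lambda$.

*Case $\gamma\le1/2$.* At every input, every set $G$ satisfies

$$\mathrm{out}(G,T)\le\mathrm{out}(G,h^*)+8\,\mathrm{out}(h^*,T)+4\pi_x(\mathcal Y\setminus G).\tag{5}$$

Indeed, if $|G|<|T|/4$, then $\pi_x(G)\le3/4$ and the right side is at least $1$. The same holds if $|h^*|>2|T|$. Otherwise $|h^*|\le8|G|$, and we use $|G\setminus T|\le|G\setminus h^*|+|h^*\setminus T|$.

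Run Algorithm 1 with $n\ge2L/\lambda$ and $\theta=\min\{1/4,\sqrt{\lambda/\gamma}\}$. Combining (1), (3) and (5) gives

$$\ell^{\rm rec}\le2\lambda/\theta,\qquad\ell^{\rm prec}\le26\lambda+4\theta\gamma+16\lambda/\theta.$$

Both are $O(\lambda+\sqrt{\gamma\lambda})$.

*Case $\gamma>1/2$.* Put $\beta=1-\gamma$ and $\theta=\sqrt\lambda$. A set with good recall can now be tiny, and the few errors of $h^*$ may dominate it. We therefore pad the output. Given $w$ and $x$, define the following.

- Let $s$ be the largest integer with $w\{h:|h(x)|\ge s\}\ge\theta$.
- Let $F$ consist of the $\lceil\beta s/4\rceil$ labels of smallest veto weight, with ties broken in a fixed order.
- Let $\tau$ be the largest veto weight in $F$, or $0$ if $F=\emptyset$.
- Let $G=g_{w,\theta}(x)\cup F$.
- Let $\omega(h)=\mathbf 1\{|h(x)|\ge s\}/w\{h':|h'(x)|\ge s\}$. It lies in $[0,1/\theta]$ and has $w$-mean $1$.

> **Algorithm 3.** Run Reweighting with $\eta=\sqrt{L/n}$ and the payoff
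> $$f=\mathrm{out}(G,h(x))+\mathbf 1\{|h(x)|>s\}-\omega(h)\Big(\tau-\frac2\beta q_w(x,v)\Big),$$
> rescaled to $[0,1]$. Output the padded set $G$ defined by $w_t$, for a uniformly random $t\le n$.

The payoff lies in a fixed interval of length at most $5/(\beta\theta)$. By (2), $n=O(L/(\beta\theta\lambda)^2)$ examples give $\bar A\le\bar B+\lambda$ for the unscaled payoff.

First we bound $B_t$. Every label of $G$ has veto weight at most $\theta+\tau$, and $w\{h:|h(x)|>s\}<\theta$. So the $w$-average of $f$ is at most $2\theta+2q_w(x,v)/\beta$. By (1), $B_t\le2\theta+4\lambda/\beta$.

Next we show that the last term of $f$ rarely harms $h^*$. Suppose $s\le2|T(x)|$. At most $\beta s/4\le\beta|T(x)|/2$ labels have veto weight below $\tau$. Their $\pi_x$-mass is at most $\beta/2+\gamma=1-\beta/2$. Hence $\mathbb E_{v\sim\pi_x}q_w(x,v)\ge\beta\tau/2$.

So for $h^*$, the last term has nonnegative mean given $x$ unless $|h^*(x)|\ge s>2|T(x)|$. On that event $\mathrm{out}(h^*,T)>1/2$, so the event has probability at most $2\lambda$. The term is always at least $-1/\theta$. Averaging over $t$ and $x$, we obtain

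$$\mathbb E\big[\mathrm{out}(G,h^*)+\mathbf 1\{|h^*|>s\}\big]\le2\theta+\frac{4\lambda}\beta+\frac{2\lambda}\theta+\lambda.$$

If $|h^*|\le s$, then $|G|\ge\beta|h^*|/4$, and so $\mathrm{out}(G,T)\le\mathrm{out}(G,h^*)+\frac4\beta\mathrm{out}(h^*,T)$. Therefore $\ell^{\rm prec}\le4\sqrt\lambda+9\lambda/\beta$. Padding cannot hurt recall, so (1) gives $\ell^{\rm rec}\le2\sqrt\lambda$. Since $\gamma>1/2$, these bounds have the claimed order. ∎

For the lower bounds, we add a few labels to each true set so that the data say nothing about the best hypothesis.

**Lemma 5.** *Consider a layered system with the following properties:*

- *layer $0$ holds at least a $1-\gamma$ fraction of the labels, and $\mu_0\ge1-\gamma$;*
- *every other layer has at least $M$ labels;*
- *$\sum_j\mu_jj/k<r$.*

*If $(0,r)\Rightarrow_\gamma(p',r')$, then for all $c_1,c_2\ge0$,*

$$c_1p'+c_2r'\ge(1-1/M)\min_G\big(c_1P(G)+c_2R(G)\big).$$

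**Proof.** The class consists of the $k$ constant functions $S_u$, and $\mathcal D$ is uniform on $n$ inputs. Draw $u$ uniformly. Independently, for each input $x$ and each layer $j\ge1$, draw a uniform label $y_j(x)$ from that layer. Set

$$T(x)=S_u\cup\{y_j(x):j\ge1\}.$$

The annotator draws $j\sim\mu$. It shows $y_j(x)$ if $j\ge1$, and a uniform label of layer $0$ otherwise.

Both $\pi_x$ and $\mathrm{Unif}(T(x))$ dominate $1-\gamma$ times the uniform distribution on layer $0$, so the bias is at most $\gamma$. The hypothesis $S_u$ has precision loss $0$. By the law of large numbers, its recall loss is at most $r$ with probability $1-o(1)$ as $n\to\infty$. So the learner's expected value of $c_1\ell^{\rm prec}+c_2\ell^{\rm rec}$ is at most

$$c_1p'+c_2r'+(c_1+c_2)(\epsilon+\delta+o(1)).$$

The sample size does not depend on $n$, so the test input $x$ is unseen with probability $1-o(1)$. In that case the output $G$ at $x$ is independent of $u$ and of the labels $y_j(x)$. Given $G$, the expected recall loss is $R(G)$. A label of layer $j$ is wrong with probability at least $(1-1/M)j/k$, so the expected precision loss is at least $(1-1/M)P(G)$. Let $n\to\infty$, and then $\epsilon,\delta\to0$. ∎

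**Proof of the lower bound in Theorem 5.** Suppose $(\lambda,\lambda)\Rightarrow_\gamma(\ell,\ell)$.

*The term $\lambda/(1-\gamma)$.* Put $\alpha=\min\{1,\lambda/(1-\gamma)\}$. Let $b=\lfloor\gamma/(1-\gamma)\rfloor$, or $b=\lceil1/\lambda\rceil$ if $\gamma=1$. Let $\mathcal Y$ be the disjoint union of $\{0,1\}$ and two sets $B_1,B_2$ of size $b$.

Spread mass $\alpha$ uniformly over $n$ hard inputs. Put the remaining mass on one input where the target and both hypotheses equal $\{0\}$. On the hard inputs, set

$$h_i(x)=\{0,1\}\cup B_i,\qquad T(x)=\{y(x)\}\cup B_u,$$

where $u\in\{1,2\}$ and the bits $y(x)$ are uniform and independent. The annotator always shows $y(x)$.

The bias is at most $b/(b+1)\le\gamma$. The hypothesis $h_u$ has recall loss $0$ and precision loss $\alpha/(b+2)\le\lambda$.

At an unseen hard input, every label is correct with probability $1/2$ given the data. A nonempty output has expected precision loss $1/2$ there, and the empty output has recall loss $1$. Taking limits as in Lemma 5 gives $\ell\ge\alpha/4$.

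*The term $\sqrt{\gamma\lambda}$.* If $\lambda>\gamma$, the previous bound covers this term. Otherwise choose a prime $k\in[\sqrt{\gamma/\lambda},2\sqrt{\gamma/\lambda}]$. Use layers $0$ and $1$, where layer $1$ holds a rational fraction $\sigma\in[\gamma/4,\gamma/2]$ of the labels and $\mu_1=\sigma/k$. Then $\mu_1/k<\lambda$, and

$$P(G)+R(G)\ge f_1\frac\sigma k+(1-f_1)\frac\sigma k=\frac\sigma k.$$

Lemma 5 with $M\to\infty$ gives $\ell\ge\sigma/(2k)\ge\sqrt{\gamma\lambda}/16$. ∎

### 5.5 The Semi-Realizable Case and the Leading Constant

The factor $2$ in Theorems 2 and 6 comes from randomizing the threshold.

> **Algorithm 4.** The inputs are $V$, $\eta$ and $p'<1/2$. Let $\theta$ be uniform on $[0,2p']$. Run Reweighting with payoff $\mathbb E_\theta\,\mathrm{out}(g_{w,\theta}(x),h(x))$. Output $g_{w_t,\theta}$ for random $t$ and $\theta$.

Lemma 2 gives $B_t\le\mathbb E\theta=p'$. A label of veto weight $q$ is omitted with probability at most $q/(2p')$. So if all members of $V$ have recall loss at most $\rho$, the output has recall loss at most $\rho/(2p')$.

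**The staircase system.** The lower bounds use a system in which all thresholds are about equally bad. Fix $a,b\in(0,1)$, a large prime $k$ and an integer $M\ge3$. Put $J=\lceil ak\rceil<k$. Use layers $0,\dots,J$, with

$$n_j=M^{2j},\qquad\mu_0=1-b,\qquad\mu_j=b/J\quad(1\le j\le J).$$

Then $\sum_j\mu_jj/k=b(J+1)/(2k)$, which tends to $ab/2$ as $k\to\infty$.

**Lemma 6.** *In the staircase system, every set $G$ satisfies $P(G)/a+R(G)/b\ge1-2/M$.*

**Proof.** Let $i$ be the largest $j\ge1$ with $f_j\ge1/M$, or $i=0$ if there is none. The layers above $i$ give $R(G)\ge(1-1/M)\,b\,(1-i/J)$.

If $i\ge1$, then $G$ has at least $kM^{2i-1}$ labels in layer $i$, and at most $2kM^{2i-2}$ labels in lower layers. Hence

$$P(G)\ge(1-2/M)\,i/k\ge(1-2/M)\,a\,i/J.$$

This bound also holds for $i=0$. Divide the two bounds by $b$ and $a$ respectively, and add them. ∎

**Proof of Theorem 6.** Suppose $2p'r'\ge r$. Let $V$ contain the hypotheses with empirical recall loss at most $r+\epsilon p'$ on $O(L/(\epsilon p')^2)$ examples. With probability at least $1-\delta/2$, we have $h^*\in V$ and can take $\rho=r+2\epsilon p'$. Algorithm 4 then has recall loss at most $r'+\epsilon$.

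Since $h^*(x)\subseteq T(x)$ almost surely, the precision loss is at most $\bar A$. By (2), this is at most $p'+\epsilon$ for $n\ge9L/\epsilon^2$ and $\eta=\sqrt{L/n}$.

Now suppose $2p'r'<r$. Choose $a\in(2p',1)$ and $b\in(2r',1)$ with $ab/2<r$. For large $k$, Lemma 5 applies to the staircase system with $\gamma=1$. If $(0,r)\Rightarrow_1(p',r')$, then Lemmas 5 and 6 with $M\to\infty$ give $p'/a+r'/b\ge1$. This contradicts the choice of $a$ and $b$. ∎

**Proof of Theorem 2.** For the upper bound, put $\delta=1/3$, $\eta=\epsilon_r^{1/3}$ and $p'=\epsilon_p/(1+\eta)^2$. Let $V$ be the set of hypotheses consistent with $m=\lceil L/(2p'\epsilon_r)\rceil$ examples. Run Algorithm 4 with $n=\lceil L/(\eta^2p')\rceil$.

The recall loss is at most $\epsilon_r$. By Lemma 1, the precision loss is at most $(1+\eta)(p'+\eta p')=\epsilon_p$. The total sample size is at most

$$\frac{(1+2\eta)(1+\eta)^2L}{2\epsilon_p\epsilon_r}+2.$$

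For the lower bound, choose $a\in(2\epsilon_p,1)$ and $b\in(2\epsilon_r,1)$. Fix $M$ with $\epsilon_p/a+\epsilon_r/b<1-2/M$. Take the linear instance of the staircase system with $d=\lfloor\log_kN\rfloor$, and set

$$\psi(G,u)=\frac{\mathrm{out}(G,S_u)/a+\nu_u(\mathcal Y\setminus G)/b}{1-2/M}.$$

By Lemma 6, $\mathbb E_u\psi\ge1$. A successful output is good in the sense of Lemma 4, with constants $C$ and $\eta$ that do not depend on $N$.

The variable $Z$ is a sum of $m$ bounded IID terms with mean

$$\iota=\sum_j\mu_j\ln\frac k{k-j}\le\frac{b(J+1)/(2k)}{1-J/k}.$$

Fix $\xi\in(0,1)$, and take $m=\lfloor(1-\xi)d\ln k/\iota\rfloor$ and $\zeta=(1-\xi/2)d\ln k$. Both terms in Lemma 4 tend to $0$ as $N\to\infty$. Hence $\liminf m^*/\ln N\ge1/\iota$.

Finally let $k\to\infty$, and then $a\downarrow2\epsilon_p$ and $b\downarrow2\epsilon_r$. The bound on $\iota$ tends to $2\epsilon_p\epsilon_r/(1-2\epsilon_p)$. ∎

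## 6 Discussion

Uniform sampling plays two different roles. In the realizable setting it only affects speed, and dropping it raises the dependence on accuracy from $1/\epsilon$ to $1/\epsilon^2$. In the agnostic setting it affects what can be learned at all, since the lower bounds in Theorems 5 and 6 hold at every sample size.

The counting measure is not needed for the arbitrary-annotator bound. The inequality $b\le\theta$ in Lemma 2 uses only that every output label has veto weight at most $\theta$. So Algorithm 4 also works when precision is the correctness of a label chosen from the output by any known rule, such as taking the label with the highest given score.

Three questions remain open. The first is the exact logarithmic factor for VC classes when $\gamma$ tends to zero with $\epsilon$. The second is the exact Pareto frontier for $0<\gamma<1$. The third is computational: our algorithms keep a weight for every hypothesis, and we do not know which structured classes admit efficient versions.

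## References

- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- [CM26] C. Chakraborty and C. Ma. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291.
- [CMMS24] L. Cohen, Y. Mansour, S. Moran and H. Shao. Probably approximately precision and recall learning. arXiv:2411.13029.
- [CMMS26] L. Cohen, Y. Mansour, S. Moran and H. Shao. Online set learning from precision and recall feedback. arXiv:2605.09565.
- [GKKM20] S. Goldwasser, A. T. Kalai, Y. T. Kalai and O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
- [GRS00] O. Goldreich, R. Rubinfeld and M. Sudan. Learning polynomials with queries: the highly noisy case. *SIAM J. Discrete Math.*, 2000.
- [HMP+26] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133.
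- [JLB+25] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464.
- [LMZ25] J. H. Lee, A. Mehrotra and M. Zampetakis. Smoothed analysis of learning from positive samples. arXiv:2504.10428; *STOC*, 2026.
- [Nat87] B. K. Natarajan. On learning Boolean functions. *STOC*, 1987.
- [PMB26] A. F. Pour, F. Mansouri and S. Ben-David. Learning with multiple correct answers: regret bounds under different feedback models. arXiv:2602.09402.
- [SS07] U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NIPS*, 2007.
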